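\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\dd}{\boldsymbol{d}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\Ts}{T_{\mathrm{s}}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}

\begin{document}
\title{Give Before You Pull: The Fastest Convergence in Smooth Tug-of-War Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Tug-of-War game, raising the action of one player lowers the rewards of the others. Each of the $N$ players sees only noisy samples of its own reward and has a Quality of Service target. Chandak, Bistritz and Bambos asked how fast the targets can be reached, and whether their Tug-of-Peace algorithm is the fastest. We answer both questions in the minimax sense, for rewards with H\"older smoothness $\beta\ge1$ in the maximum norm, a fixed noise level, and targets that are feasible with a known margin $\delta$. The optimal convergence time is $N\delta^{-2-1/\beta}$ up to logarithmic factors, as long as $N$ is at most exponential in $\delta^{-1/\beta}$. The lower bound holds even for a central controller. The upper bound is attained, with high probability, by players who exchange no messages and share only a clock, the constants of the model and a random seed. Each of them misses its target in only $\widetilde O(\delta^{-2-1/\beta})$ rounds, as if it were alone. Tug-of-Peace with any polynomially decaying stepsize can need $\widetilde\Omega(\delta^{-3})$ rounds even for infinitely smooth rewards. For single-channel power control, our algorithm needs $\widetilde O(\delta^{-2})$ rounds, with logarithmic dependence on $N$ and no seed.
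\end{abstract}

\section{INTRODUCTION}
Devices that share a resource usually gain at each other's expense. A radio that transmits louder degrades every other link, and a sensor that sleeps more relays less of its neighbors' data. Chandak, Bistritz and Bambos \cite{CBB25,CBB23} model such conflicts as \emph{Tug-of-War (ToW) games}. The players are cooperative, each needs its reward to reach a Quality of Service (QoS) target, and each observes only a noisy version of that reward. In their Tug-of-Peace (ToP) algorithm, every player adjusts its action in proportion to its observed shortfall. They prove that ToP converges to the targets under a nondegeneracy condition.

A network designer also needs to know how long this takes. The estimates in \cite{CBB25} depend on the Jacobian at the unknown equilibrium and on a sufficiently small initial stepsize, so they give no bound that is uniform over games. The fastest possible convergence, and whether ToP attains it, is left there as an open question. Behind it lies a basic issue for distributed learning: how much faster could the network be if a server saw every reward and chose every action?

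A server seems to have a large advantage. It can fit a local polynomial model to the rewards and use it to take long steps. A player cannot fit such a model, since it does not know the actions at which its reward was measured. If the interference is weak, the other players cannot efficiently signal their actions through the rewards either.

In this paper, we show that the server has no worst-case advantage beyond logarithmic factors. Suppose that the rewards have smoothness $\beta\ge1$ in the maximum norm, that the noise level is fixed, and that the targets are feasible with margin $\delta$. Let $p$ be the allowed probability of failure.
\begin{itemize}
\item We design the \emph{Give-and-Take} algorithm, which uses a common clock and a common random seed but no messages. All targets are met permanently after $\widetilde O(N\delta^{-2-1/\beta})$ rounds. It can be tuned so that each player misses its target in only $O(\delta^{-2-1/\beta}\log\frac{N}{\delta p})$ rounds in total (Theorem~\ref{thm:upper}).
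\item We prove matching lower bounds for all algorithms, including centralized ones, when $\log(2N)\le c\,\delta^{-1/\beta}$ (Theorem~\ref{thm:lower}). For $p\le\delta/N$, the bounds on the number of missed rounds match up to a constant factor.
\item We show that ToP with polynomially decaying stepsizes can need order $\delta^{-3}/\log(1/\delta)$ rounds however smooth the rewards are (Theorem~\ref{thm:top}). It is therefore polynomially slower than optimal for every $\beta>1$.
\end{itemize}
For analytic rewards the exponent $2+1/\beta$ improves to $2$. In power control the factor $N$ disappears as well. Up to logarithms, the whole network then settles in the time that one link needs to measure its reward to accuracy $\delta$.

The algorithm rests on one observation. Suppose that the players who intend to pull first \emph{give} rope, by amounts read from the clock. Then the action profile moves along a line. No player knows the direction of this line, but every player knows the position along it. Each can therefore extrapolate its reward, as a function of one variable, to the profile that will result from the pull. Giving rope harms no other player, so satisfied players pay nothing for these measurements.

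The algorithm needs the margin and bounds on the constants of the model, and its guarantees hold with probability $1-p$. The almost sure asymptotic guarantee of \cite{CBB25} uses occasional one-bit signals but needs no smoothness constants.

\subsection{Related Work}
Distributed QoS algorithms originate in power control \cite{FM93,Yates95,UY98}. The fact that a monotone iteration started from below stays below every feasible profile is central to \cite{Yates95}. Fixed-size increases that protect satisfied links appear in \cite{BCP00}. We use both ideas. QoS learning in games with finite action sets is studied in \cite{BBLB21,BB22}. Stochastic approximation with cooperative dynamics has an asymptotic theory \cite{BF12}, and the noiseless query complexity of monotone fixed points is studied in \cite{EPRY20}. These works do not determine the sample complexity of ToW games.

Without structure, optimizing a $\beta$-smooth function of $N$ variables to accuracy $\delta$ takes about $\delta^{-2-N/\beta}$ noisy samples \cite{WBS18,LWS21}. Our result replaces the dimension in the exponent by a linear factor. Our lower bound uses the hidden-bump method of this literature \cite{Kleinberg04,WBS18}. Its new ingredient is a family of ToW games in which each round can test only one of order $N\delta^{-1/\beta}$ bumps.

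The closest precedents for our estimator come from centralized stochastic optimization. Implicit gradient transport \cite{Arnold19,CM20} removes the lag of a moving average by sampling at an extrapolated point. He \cite{He24} uses several such points to exploit smoothness of any order. Our estimator is a variant of this construction, with Chebyshev nodes placed behind the current point. What we add is that it can be run by players who do not know each other's moves, that it protects satisfied players, and that it is minimax optimal for ToW games. Shared randomness is a standard resource in multi-player bandits without communication \cite{BuBu20}.

\subsection{Notation}
Vectors are bold and are compared coordinatewise. The vector $\xx_{-n}$ lists the actions of all players other than $n$, and $\II\{\cdot\}$ is an indicator. Logarithms are natural unless marked otherwise. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log\frac{N}{\delta p}$.

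\section{Problem Formulation}
There are $N$ players. After rescaling, the set of action profiles is $\XX=[0,1]^N$. In round $t=0,1,\ldots$, player $n$ chooses $x_n(t)$ and observes only
\[
y_n(t)=u_n(\xx(t))+M_n(t).
\]
It has a target $\lambda_n>0$, and we say that it \emph{misses} in round $t$ if $u_n(\xx(t))<\lambda_n$.

\begin{definition}
Continuously differentiable rewards $u_1,\ldots,u_N$ form a \textbf{ToW game} if $\partial u_n/\partial x_m\le0$ for all $m\ne n$. The game is \textbf{strict} if these derivatives are negative in the interior of $\XX$, $u_n\ge0$, and $u_n(\xx)=0$ whenever $x_n=0$. It is \textbf{scalable} if $\sum_{m=1}^N\partial u_n/\partial x_m\ge0$ for all $n$.
\end{definition}
The games of \cite{CBB25} are the strict ones. Our upper bounds do not need strictness, and our lower bounds use only strict games. In general, $u_n$ need not be monotone in $x_n$.

\begin{assumption}\label{as:noise}
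Given $\xx(t)$ and all earlier actions and observations, the noise vector of round $t$ is independent of the random bits of the algorithm. Under the same conditioning, $\expec[e^{sM_n(t)}]\le e^{s^2\sigma^2/2}$ for all $n$ and all real $s$.
\end{assumption}
This covers bounded martingale difference noise and Gaussian noise.

\begin{assumption}\label{as:smooth}
Let $\beta\ge1$, $\ell=\lfloor\beta\rfloor$ and $L,\Lambda>0$. For every $n$ and every segment $s\mapsto\xx+s\vv$ in $\XX$ with $\|\vv\|_\infty\le1$, the function $f(s)=u_n(\xx+s\vv)$ is $C^\ell$ and satisfies
\[
|f'(s)|\le L,\qquad |f^{(\ell)}(s)-f^{(\ell)}(s')|\le \ell!\,\Lambda\,|s-s'|^{\beta-\ell}\quad(s\ne s').
\]
\end{assumption}
The first condition bounds the total influence $\sum_m|\partial u_n/\partial x_m|$ on each player. For integer $\beta$, the second holds whenever $|f^{(\beta)}|\le\beta!\,\Lambda/2$. We call the game \emph{$(G,\varrho)$-analytic} if all these functions satisfy $|f^{(j)}|\le G\,j!\,\varrho^{-j}$ for every $j\ge1$.

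\begin{assumption}\label{as:feas}
There are $\delta\in(0,1/2]$ and $b\in(0,1]$ such that:
\begin{enumerate}
\item[(a)] some $\xx\in\XX$ is \emph{$\delta$-feasible}, meaning that $u_n(\xx)\ge\lambda_n+\delta$ for all $n$;
\item[(b)] every $\delta$-feasible profile has all its coordinates at least $b$.
\end{enumerate}
\end{assumption}
Part (a) is the margin assumption of \cite{CBB25}. Part (b) is automatic in a strict game, with $b=\min\{1,\min_n\lambda_n/L\}$, because $u_n(\xx)\le Lx_n$. The players know $N,\beta,L,\Lambda,b,\sigma,\delta$ and their own targets. Since $\sigma$ is only an upper bound, we take $\sigma\ge\delta$.

We use three measures of performance. Let $V_n$ be the total number of rounds in which player $n$ misses. Let $V$ be the total number of rounds in which some player misses. The \emph{settling time} $\Ts$ is the first round from which no player ever misses. Thus $V_n\le V\le\Ts$.

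\section{Applications}\label{sec:app}
The results below apply to any ToW game with the stated smoothness. Two of the applications in \cite{CBB25} are also analytic and scalable once efforts are measured on a logarithmic scale. Write the physical effort of player $n$ as $P_n=B_ne^{\kappa(x_n-1)}$, where $B_n$ is its maximal effort. We use the following fact: if $\zeta\in\mathbb C$ and $|\zeta|\le1/(2\kappa)$, then any convex combination of numbers $e^{\kappa\zeta v}$ with $|v|\le1$ is within $e^{1/2}-1<0.65$ of $1$.

\subsection{Power Control in Wireless Networks}
On a single channel with gains $c_{m,n}\ge0$ and background noise $N_0>0$, the reward of link $n$ is its signal-to-interference-and-noise ratio
\[
u_n=\frac{c_{n,n}P_n}{N_0+\sum_{m\ne n}c_{m,n}P_m}.
\]
Let $\gamma\ge\max_n c_{n,n}B_n/N_0$ and $\kappa=\max\{1,2\log(\gamma/\min_n\lambda_n)\}$. Since $u_n\le\gamma P_n/B_n$, every power vector that meets the targets has $x_n\ge1/2$ for all $n$. So the logarithmic scale loses no feasible profile, and we may take $b=1/2$.

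Multiplying all powers by a common factor above $1$ does not decrease any reward, so the game is scalable. Along a segment, $f(s+\zeta)$ equals $f(s)e^{\kappa\zeta v_n}$ divided by a convex combination as above. Hence $|f(s+\zeta)|\le5\gamma$ for $|\zeta|\le1/(2\kappa)$. By Cauchy's estimates, the game is $(5\gamma,1/(2\kappa))$-analytic. These constants depend neither on $N$ nor on the cross gains.

\subsection{Effort Allocation on a Shared Task}
Consider one task of value $\log(1+W)$, where $W=\sum_mq_mP_m$ and $q_m>0$. This is the model of \cite{CBB25} with unit offset. Player $n$ receives $u_n=(q_nP_n/W)\log(1+W)$. This is a ToW game because $\log(1+W)/W$ is decreasing. It is scalable because a common increase of the efforts preserves the shares.

Let $\gamma\ge\max_nq_nB_n$ and choose $\kappa$ as before. Since $u_n\le q_nP_n$, we may again take $b=1/2$. Applying the fact above to $W$ and to $1+W$ shows that the game is $(G,1/(2\kappa))$-analytic with $G=5(2+\log(1+N\gamma))$.

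\section{The Give-and-Take Algorithm and Its Optimality}
\subsection{Give-and-Take Algorithm}
Each player keeps a \emph{base action} $z_n$, which never decreases, and an estimate $r_n$ of its reward at the base profile $\zz$. Time is divided into blocks of $\ell+1$ rounds. A player whose estimate is below a threshold raises its base action by a small step $\tau$ at the end of the block. During the block it announces this step by \emph{lowering} its action, by amounts up to $H\ge\tau$. All players, including those who stay still, extrapolate the rewards they see to the next base profile.

Fix $p\in(0,1/2]$ and an integer $J\ge1$, the number of phases. Define
\begin{gather}
\varepsilon=\frac{\delta}{2J+2},\qquad H=\min\Big\{b,\ \frac12\Big(\frac{\varepsilon}{\Lambda}\Big)^{1/\beta}\Big\},\qquad A=\frac{136\,\ell^2\sigma^2}{H\varepsilon^2},\label{eq:par1}\\
S=\Big\lceil\frac L\varepsilon+2A\log\frac{32JN^2A}{p^2}\Big\rceil,\qquad \tau=\frac1S,\qquad \alpha=\frac{\ell^2}{HS},\qquad D=\big\lceil(2/p)^{1/J}NS\big\rceil.\label{eq:par2}
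\end{gather}
Then $L\tau\le\varepsilon$. Since $\sigma\ge\varepsilon$, we also have $\alpha\le1$, and so $\tau\le H$. The probing offsets and their extrapolation weights are
\[
s_j=-\frac H2\Big(1-\cos\frac{j\pi}{\ell}\Big),\qquad w_j=\prod_{i\ne j}\frac{\tau-s_i}{s_j-s_i},\qquad j=0,\ldots,\ell .
\]
In phase $i\in\{1,\ldots,J\}$, player $n$ uses the threshold $\theta_n^i=\lambda_n+2(J-i+1)\varepsilon$.

\begin{algorithm}[ht]
\caption{Give-and-Take Algorithm}\label{alg}
\textbf{Initialization:} The common seed specifies independent phase lengths $D_1,\ldots,D_J$, uniform on $\{1,\ldots,D\}$. Player $n$ plays $z_n(0)=H$ for $\lceil1/\alpha\rceil$ rounds and lets $r_n(0)$ be its average observation.

\textbf{In blocks $k=0,1,\ldots$, grouped into consecutive phases of $D_1,\ldots,D_J$ blocks, each player $n$}
\begin{enumerate}
\item[(1)] Sets $d_n(k)=\II\{r_n(k)<\theta_n^i\text{ and }z_n(k)+\tau\le1\}$, where $i$ is the current phase.
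\item[(2)] Plays $z_n(k)+s_jd_n(k)$ and observes $y_{n,j}$, for $j=0,\ldots,\ell$.
\item[(3)] Sets $z_n(k+1)=z_n(k)+\tau d_n(k)$ and
\begin{equation}\label{eq:est}
r_n(k+1)=\sum_{j=0}^\ell w_jy_{n,j}+(1-\alpha)\big(r_n(k)-y_{n,0}\big).
\end{equation}
\end{enumerate}
\textbf{After the last phase,} player $n$ plays its final base action $\hat z_n$ forever.
\end{algorithm}

All actions lie in $[0,1]$, because $H\le z_n(k)\le1$ and $-H\le s_j\le0$. We say that player $n$ \emph{moves} in block $k$ if $d_n(k)=1$. It is \emph{blocked} if $r_n(k)<\theta^i_n$ but $z_n(k)+\tau>1$.

\begin{theorem}\label{thm:upper}
In a ToW game satisfying Assumptions \ref{as:noise}--\ref{as:feas}, Algorithm~\ref{alg} has the following properties with probability at least $1-p$:
\begin{enumerate}
\item[(a)] $V_n\le(\ell+2)S$ for every $n$, and $V\le(\ell+2)NS$.
\item[(b)] $\Ts\le S+(\ell+1)JD$.
\item[(c)] $\xx(t)\le\xx^\circ$ for every round $t$ and every $\delta$-feasible profile $\xx^\circ$.
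\end{enumerate}
If the game is scalable, take $J=1$ and the deterministic length $D_1=S$. Then, with probability at least $1-p$, (a) and (c) hold and $\Ts\le(\ell+2)S$.
\end{theorem}

With $\beta,L,\Lambda,b,\sigma$ fixed, \eqref{eq:par1} and \eqref{eq:par2} give
\begin{equation}\label{eq:S}
S=O\Big((J/\delta)^{2+1/\beta}\log\frac{NJ}{\delta p}\Big).
\end{equation}
The choice $J=1$ is best for (a). The choice $J=\lceil\log_2(2/p)\rceil$ gives $D\le2NS$, and hence $\Ts=\widetilde O(N\delta^{-2-1/\beta})$. By (c), no player ever exerts more effort than it would at the minimal equilibrium for the targets $\lambda_n+\delta$.

The seed serves only to stop at a quiet moment. With $J=1$ and the deterministic length $D_1=D$, the proof shows that the bounds in (a) hold for the first $D\ge1/p$ rounds. Any given horizon $T$ is then covered by replacing $p$ with $\min\{p,1/T\}$.

The dependence on $\ell$ in Theorem~\ref{thm:upper} is polynomial, which lets us increase $\ell$ as $\delta$ decreases.

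\begin{corollary}\label{cor:analytic}
Fix $G,\varrho,b,\sigma$. In a $(G,\varrho)$-analytic ToW game satisfying Assumptions \ref{as:noise} and \ref{as:feas}, Algorithm~\ref{alg} can be tuned so that, with probability at least $1-p$,
\[
\max_nV_n=O\Big(\delta^{-2}\log^3(1/\delta)\log\frac N{\delta p}\Big).
\]
If the game is also scalable, as in single-channel power control, the same bound holds for $\Ts$ and no seed is needed.
\end{corollary}

\subsection{The Fastest Possible Convergence}
A \emph{centralized algorithm} is any randomized rule that chooses $\xx(t)$ from all past actions and observations of all players. For the lower bound, observations are independent across players and rounds given the actions. They are either Gaussian with variance $\sigma^2$ or, if $\sigma\ge1$, take the two values $\pm\sigma$ with mean $u_n(\xx)$. Either model may be used. The second has bounded noise, as in \cite{CBB25}.

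\begin{theorem}\label{thm:lower}
For every $\beta\ge1$ there are $\lambda,c>0$ with the following property. Let $\delta\le\min\{c,\sigma\}$, $p\le1/8$ and $\log(2N)\le c\,\delta^{-1/\beta}$. Consider the strict ToW games with targets $\lambda_n=\lambda$ that satisfy Assumptions \ref{as:smooth} and \ref{as:feas} with $L=\Lambda=1$ and $b=\lambda$. For any centralized algorithm:
\begin{enumerate}
\item[(a)] If $P(V\le T)\ge1-p$ in all these games, then $T\ge c\,N\sigma^2\delta^{-2-1/\beta}\log(1/p)$. The same therefore holds for $\Ts$.
\item[(b)] If $P(V_1\le T)\ge1-p$ in all these games, then $T\ge c\,\sigma^2\delta^{-2-1/\beta}\log(1/p)$.
\end{enumerate}
\end{theorem}

Fix $\sigma$ and compare with \eqref{eq:S}. On this class of games, Algorithm~\ref{alg} has the optimal settling time up to a factor $O(\log^4\frac N{\delta p})$. If $p\le\delta/N$, the optimal guarantees on the numbers of misses are exactly
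\[
V:\ \Theta\big(N\delta^{-2-1/\beta}\log(1/p)\big),\qquad\qquad \max_nV_n:\ \Theta\big(\delta^{-2-1/\beta}\log(1/p)\big),
\]
with or without communication. Part (b) includes the case $N=1$. In this range of $p$, the presence of the other players therefore changes the worst-case cost of a player by only a constant factor.

We now turn to ToP. With a single player it starts at $x(0)=0$, draws $\overline\lambda\in[\lambda,\lambda+\delta]$, and projects $x(t)+\eta(t)(\overline\lambda-y(t))$ onto $[0,1]$ to obtain $x(t+1)$. One version resets the action to $0$ when it reaches $1$, and the fully distributed version does not \cite[Algorithms 1 and 2]{CBB25}. Call stepsizes $\eta(t)\in(0,1)$ \emph{regular} if $\eta(t)$ is nonincreasing and $(t+1)\eta(t)$ is nondecreasing. This includes $\eta(t)=\eta_0/(t+t_0)^\mu$ for $0\le\mu\le1$ and $t_0\ge1$.

\begin{theorem}\label{thm:top}
Let $\delta$ be sufficiently small and $\lambda=1/4$. Consider either version of ToP with regular stepsizes, which may depend on $\delta$. There is a strict one-player game with a $\delta$-feasible action and noise bounded by $2$ in which
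\[
P\Big(\Ts>10^{-6}\,\frac{\delta^{-3}}{\log(1/\delta)}\Big)\ge\frac1{11}.
\]
Its reward is $C^\infty$, and each of its derivatives is bounded independently of $\delta$.
\end{theorem}

\subsection{Meta Tug-of-War Games}
In the Meta-ToW model of \cite{CBB25}, each player also chooses one of $K$ games, and a one-bit broadcast is available. Each configuration of players into games defines a ToW game in our sense. Give-and-Take gives a finite-time guarantee here too, because a blocked player certifies that the configuration has no $\delta$-feasible profile.

\begin{corollary}\label{cor:meta}
Suppose the players share a list of $R$ configurations that satisfy Assumptions \ref{as:noise}, \ref{as:smooth} and \ref{as:feas}(b), at least one of which satisfies Assumption \ref{as:feas}(a). They run Algorithm~\ref{alg}, with $p/R$ in place of $p$, on the first configuration. Whenever a player is blocked, it broadcasts an alarm, and all players restart on the next configuration with a fresh seed. With probability at least $1-p$, alarms occur at most $R-1$ times and $\Ts\le R(S+(\ell+1)JD)$.
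\end{corollary}
The list of all $K^N$ configurations can always be used. We make no claim that the factor $R$ is optimal.

\section{Convergence Analysis}
\subsection{Analysis of the Give-and-Take Algorithm}
The first lemma shows that one extrapolation has bias and noise of order $\alpha$. This is what allows errors to be forgotten at the slow rate $\alpha$.

\begin{lemma}\label{lem:extra}
Let $c_j=w_j-(1-\alpha)\II\{j=0\}$.
\begin{enumerate}
\item[(a)] $\sum_j|c_j|\le4\alpha$.
\item[(b)] If $f$ satisfies the bounds of Assumption~\ref{as:smooth} on $[-H,\tau]$, then $|f(\tau)-\sum_jw_jf(s_j)|\le\alpha\varepsilon/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\tau>s_0=0>s_1>\cdots>s_\ell=-H$. Hence $w_j$ has sign $(-1)^j$ and $w_0\ge1$. Let $\mathsf T_\ell$ be the Chebyshev polynomial of degree $\ell$. The polynomial $\mathsf T_\ell(1+2s/H)$ equals $(-1)^j$ at $s_j$, and Lagrange interpolation reproduces it exactly. Since $\tau=\alpha H/\ell^2$,
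\[
\sum_j|w_j|=\mathsf T_\ell\Big(1+\frac{2\alpha}{\ell^2}\Big)\le\mathsf T_\ell\Big(\cosh\frac{2\sqrt\alpha}{\ell}\Big)=\cosh(2\sqrt\alpha)\le1+3\alpha .
\]
The last step uses $\alpha\le1$, the convexity of $\alpha\mapsto\cosh(2\sqrt\alpha)$, and $\cosh2<4$. Finally, $\sum_j|c_j|=\sum_j|w_j|-1+\alpha$.

(b) In terms of divided differences, the interpolation error is
\[
f(\tau)-\sum_jw_jf(s_j)=\frac{f[\tau,s_0,\ldots,s_{\ell-1}]-f[s_0,\ldots,s_\ell]}{\tau+H}\ \prod_{j=0}^\ell(\tau-s_j).
\]
Each divided difference in the numerator is a value of $f^{(\ell)}/\ell!$ on $[-H,\tau]$. The numerator is thus at most $\Lambda(H+\tau)^{\beta-\ell}$ in absolute value. Since $s_0=0$, the product is at most $\tau(H+\tau)^\ell$. So the error is at most
\[
\Lambda\tau(2H)^{\beta-1}=\frac{\alpha\Lambda(2H)^\beta}{2\ell^2}\le\frac{\alpha\varepsilon}2 .\qedhere
\]
\end{proof}

Let $\EE$ be the event that $|r_n(k)-u_n(\zz(k))|\le\varepsilon$ for all players $n$ and all $k\le D_1+\cdots+D_J$.

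\begin{lemma}\label{lem:track}
For any fixed phase lengths in $\{1,\ldots,D\}$, we have $P(\EE)\ge1-p/2$.
\end{lemma}
\begin{proof}
Fix $n$ and write $e(k)=r_n(k)-u_n(\zz(k))$. In block $k$, let $f(s)=u_n(\zz(k)+s\dd(k))$ for $s\in[-H,\tau]$. This segment lies in $\XX$. Then $y_{n,j}=f(s_j)+M_{k,j}$, where $M_{k,j}$ is the noise in that round. Also $f(0)=u_n(\zz(k))$ and $f(\tau)=u_n(\zz(k+1))$. By \eqref{eq:est},
\[
e(k+1)=(1-\alpha)e(k)+\Big(\sum_jw_jf(s_j)-f(\tau)\Big)+\sum_jc_jM_{k,j}.
\]
Unroll this recursion. By Lemma~\ref{lem:extra}(b), the middle terms contribute at most $\sum_{i\ge0}(1-\alpha)^i\alpha\varepsilon/2=\varepsilon/2$ in absolute value.

What remains is a linear combination of noise variables with \emph{deterministic} coefficients. The squares of the coefficients from the initialization sum to at most $\alpha$. By Lemma~\ref{lem:extra}(a), the squares of the others sum to at most $16\alpha^2\sum_{i\ge0}(1-\alpha)^{2i}\le16\alpha$. Assumption~\ref{as:noise} and the Chernoff bound give
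\[
P(|e(k)|>\varepsilon)\le2\exp\Big(-\frac{\varepsilon^2}{136\,\alpha\sigma^2}\Big)=2e^{-S/A}.
\]
There are at most $JD+1\le4JNS/p$ values of $k$. By a union bound, it suffices to have $S\ge A\log(\Gamma S)$ with $\Gamma=16JN^2/p^2$. This holds because
\[
A\log(\Gamma S)=A\log(2A\Gamma)+A\log\frac S{2A}\le\frac S2+\frac S2 ,
\]
by \eqref{eq:par2} and $\log x\le x$.
\end{proof}

The ToW structure enters through the next lemma.

\begin{lemma}\label{lem:barrier}
Let $\xx^\circ$ be $\delta$-feasible. On $\EE$, no player is ever blocked, and $\zz(k)\le\xx^\circ$ for all $k$.
\end{lemma}
\begin{proof}
Initially $z_n(0)=H\le b\le x_n^\circ$. Suppose $\zz(k)\le\xx^\circ$, and fix $n$. If $z_n(k)+\tau\le x_n^\circ$, then player $n$ is not blocked and $z_n(k+1)\le x_n^\circ$. Otherwise $0\le x_n^\circ-z_n(k)<\tau$, and
\[
u_n(\zz(k))\ge u_n(z_n(k),\xx^\circ_{-n})\ge u_n(\xx^\circ)-L\tau\ge\lambda_n+\delta-\varepsilon .
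\]
Thus $r_n(k)\ge\lambda_n+\delta-2\varepsilon=\theta_n^1$, which is the largest threshold. So the player neither moves nor is blocked.
\end{proof}

Each player moves fewer than $S$ times, since its base action stays in $[H,1]$. Call a block \emph{quiet} if nobody moves in it. On every sample path, at most $NS$ blocks are not quiet.

\begin{lemma}\label{lem:stop}
With probability at least $1-p/2$, some phase ends with a quiet block. If this happens, $\EE$ holds, and no player is ever blocked, then $u_n(\hat\zz)\ge\lambda_n$ for all $n$.
\end{lemma}
\begin{proof}
Condition on the history up to the start of phase $i$ and on $D_1,\ldots,D_{i-1}$. Then $D_i$ is still uniform. By Assumption~\ref{as:noise}, the first $m$ blocks of the phase have the same law given $D_i=m$ as given $D_i=D$. So the conditional probability that the last block of the phase is not quiet equals
\[
\frac1D\sum_{m=1}^DP(\text{the $m$th block of the phase is not quiet}\mid D_i=D)\le\frac{NS}D .
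\]
The probability that this happens in all $J$ phases is at most $(NS/D)^J\le p/2$.

Now suppose that phase $i$ ends with a quiet block $k$. As no player is blocked, $r_n(k)\ge\theta_n^i$ for all $n$. On $\EE$ this gives $u_n(\zz(k))\ge\theta_n^i-\varepsilon\ge\lambda_n$. As long as the base profile stays at $\zz(k)$, every estimate is at least $\theta_n^i-2\varepsilon$. This is at least the threshold of every later phase. By induction nobody moves again, and $\hat\zz=\zz(k)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
The events of Lemmas \ref{lem:track} and \ref{lem:stop} hold together with probability at least $1-p$. On them, no player is blocked, by Lemma~\ref{lem:barrier}. Part (c) follows from the same lemma, since every played profile is at most the current base profile. The initialization takes $\lceil HS/\ell^2\rceil\le S$ rounds, and there are at most $JD$ blocks. So (b) follows from Lemma~\ref{lem:stop}.

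For (a), suppose that player $n$ does not move in block $k$. Then $r_n(k)\ge\lambda_n+2\varepsilon$. Throughout the block it plays $z_n(k)$, while the others play at most $\zz_{-n}(k)$. Its reward in each of these rounds is therefore at least $u_n(\zz(k))\ge\lambda_n+\varepsilon$. So it can miss only during the initialization and in the fewer than $S$ blocks in which it moves. Likewise, nobody misses in a quiet block. This proves (a).

Now let the game be scalable, with $J=1$ and $D_1=S\le D$, and work on $\EE$. Lemma~\ref{lem:barrier} and the previous paragraph still apply, so it remains to show that $u_n(\hat\zz)\ge\lambda_n$. Player $n$ moves fewer than $S$ times, so there is a last block $k$ in which it does not move. Then
\[
u_n(\zz(k+1))\ge u_n(\zz(k))-L\tau\ge\lambda_n .
\]
In every later block $d_n=1$. The derivative of $u_n$ in the direction $\dd$ is then
\[
\sum_{m:\,d_m=1}\frac{\partial u_n}{\partial x_m}\ \ge\ \sum_{m=1}^N\frac{\partial u_n}{\partial x_m}\ \ge\ 0,
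\]
because the omitted terms are nonpositive. Hence $u_n(\hat\zz)\ge\lambda_n$, and $\Ts\le S+(\ell+1)S$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:analytic}}]
Take $J=1$ and $\beta=\ell=\max\{1,\lceil\log_2(2G/\varepsilon)\rceil\}$. Assumption~\ref{as:smooth} holds with $L=G/\varrho$ and $\Lambda=2G\varrho^{-\ell}$. Then $(\varepsilon/\Lambda)^{1/\ell}\ge\varrho/2$, so $H\ge\min\{b,\varrho/4\}$. Hence $S=O(\ell^2\delta^{-2}\log\frac N{\delta p})$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:meta}}]
Lemmas \ref{lem:track} and \ref{lem:stop} do not use feasibility. Apply them to each run, conditionally on its past and continued as if there were no alarms. With probability at least $1-p$, their events hold in every run that is started. A run with no alarm then ends at a profile that meets all targets, by Lemma~\ref{lem:stop}. A run on a configuration with a $\delta$-feasible profile has no alarm, by Lemma~\ref{lem:barrier}. So there are at most $R$ runs.
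\end{proof}

\subsection{Analysis of the Lower Bound}
We use the chain rule for relative entropy \cite[Chapter 15]{LS20}. For an adaptive algorithm, the relative entropy between the laws of the history in two games is the expected sum, under the first law, of the relative entropies of the observations. In both noise models, one observation with means $u,u'\in[0,1/2]$ has relative entropy at most
\begin{equation}\label{eq:kl}
2(u-u')^2/\sigma^2 .
\end{equation}
For the two-point model, this follows from the bound $(q-q')^2/(q'(1-q'))$ for Bernoulli laws, with $q=(1+u/\sigma)/2$ and $q'=(1+u'/\sigma)/2$.

In the games below, a shortfall of order $\delta$ is passed along a chain. A player can get rid of it by pulling hard, but this hands it to the next player, and the last player cannot pass it on. One player has a hidden narrow interval of actions in which the shortfall disappears.

Fix $C^\infty$ functions with values in $[0,1]$ as follows:
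\begin{itemize}
\item $\omega(0)=0$, $\omega>0$ on $(0,1]$, and $\omega=1$ on $[0.2,1]$;
\item $\xi_1$ is nondecreasing, equals $0$ on $[0,0.6]$, and equals $1$ on $[0.7,1]$;
\item $\xi_2=0$ on $[0,0.8]$ and $\xi_2=1$ on $[0.9,1]$;
\item $\varphi(0)=1$ and $\varphi=0$ outside $(-1,1)$;
\item $\chi$ is nonincreasing, equals $1$ on $[0,1/2]$, and equals $0$ on $[1,\infty)$.
\end{itemize}
Let $\nu=(C_0\delta)^{1/\beta}$, where $C_0\ge1$ will depend only on $\beta$. For $1\le i\le Q_0=\lfloor1/(10\nu)\rfloor$, put $a_i=0.4+(2i-1)\nu$. For $1\le n\le N$, define the bumps
\[
\psi_{n,i}(\xx)=\varphi\Big(\frac{x_n-a_i}\nu\Big)\ \chi\Big(\sum_{m>n}e^{(x_m-0.4)/\nu}\Big).
\]
The game indexed by $(n^*,i)$ has rewards
\begin{align}
u_n(\xx)&=\omega(x_n)\Big[\lambda+2\delta-\frac\delta N\sum_{m\ne n}x_m-3\delta\,\pi_n(\xx)\Big],\label{eq:hard}\\
\pi_n(\xx)&=\xi_1(x_{n-1})\Big[1-\II\{n<N\}\,\xi_2(x_n)-\II\{n=n^*\}\,\psi_{n,i}(\xx)\Big],\nonumber
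\end{align}
where $\xi_1(x_0)$ is read as $1$. The \emph{null game} is the same without the term $\psi_{n,i}$. Let $\mathcal R_{n,i}=\{\xx:\psi_{n,i}(\xx)>0\}$.

\begin{lemma}\label{lem:hard}
For suitable $C_0,\lambda,c$ depending only on $\beta$, and under the conditions of Theorem~\ref{thm:lower}:
\begin{enumerate}
\item[(a)] Every game $(n^*,i)$ belongs to the class in Theorem~\ref{thm:lower}. Its rewards, and those of the null game, lie in $[0,1/2]$.
\item[(b)] The sets $\mathcal R_{n,i}$ are pairwise disjoint.
\item[(c)] In game $(n^*,i)$, some player misses at every $\xx\notin\mathcal R_{n^*,i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We choose $\lambda\le1/4$ below, and then $c$ so small that $2\delta\le\lambda$, $\nu\le1$ and $\log(2N)\le1/(10\nu)$.

\emph{Strictness.} If $\psi_{n,i}(\xx)>0$, then $x_n\in(0.4,0.6)$ and so $\xi_2(x_n)=0$. The bracket in $\pi_n$ therefore lies in $[0,1]$. It is nondecreasing in $x_m$ for $m>n$ and does not depend on $x_m$ for $m<n$. Hence $\pi_n\in[0,1]$ is nondecreasing in each $x_m$ with $m\ne n$. The sum in \eqref{eq:hard} makes the cross derivatives of $u_n$ negative in the interior. The bracket in \eqref{eq:hard} lies in $[\lambda-2\delta,\lambda+2\delta]\subset[0,1/2]$.

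\emph{Feasibility.} Set $x_m=0.9$ for $m<n^*$, $x_{n^*}=a_i$, and $x_m=0.3$ for $m>n^*$. Since $Ne^{-1/(10\nu)}\le1/2$, we have $\psi_{n^*,i}(\xx)=1$. So every $\pi_n$ vanishes, and every reward is at least $\lambda+\delta$.

\emph{Smoothness.} Let $C$ denote constants that depend only on $\beta$ and the fixed functions. Consider a segment with $\|\vv\|_\infty\le1$, and let $\Sigma$ be the sum inside $\chi$. Its $j$th derivative along the segment is at most $\nu^{-j}\Sigma$ in absolute value, and the derivatives of $\chi$ vanish unless $\Sigma\le1$. By the chain and product rules, $u_n=\lambda\omega(x_n)+g$ along the segment, where $|g^{(j)}|\le C\delta\nu^{-j}$ for $1\le j\le\ell+1$. Therefore $|g'|\le C\delta\nu^{-\beta}=C/C_0$, and
\[
|g^{(\ell)}(s)-g^{(\ell)}(s')|\le C\delta\nu^{-\ell}\min\{2,|s-s'|/\nu\}\le(2C/C_0)\,|s-s'|^{\beta-\ell}.
\]
The term $\lambda\omega(x_n)$ satisfies the same bounds with $C\lambda$ in place of $C/C_0$. Taking $C_0$ large and $\lambda$ small gives Assumption~\ref{as:smooth} with $L=\Lambda=1$. Strictness then gives $b=\lambda$.

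(b) For the same $n$, different values of $i$ require $x_n$ to lie in disjoint intervals. For $n<n'$, points of $\mathcal R_{n,i}$ have $x_{n'}<0.4$, while points of $\mathcal R_{n',i'}$ have $x_{n'}>0.4$.

(c) Outside $\mathcal R_{n^*,i}$ the bump vanishes. If $\pi_n=1$, then $u_n\le\lambda-\delta$. So if nobody misses, then $\pi_n<1$ for all $n$. If $N>1$, this forces $x_1>0.8$, hence $\xi_1(x_1)=1$. Continuing in this way gives $x_n>0.8$ for all $n<N$. But then $\pi_N=1$, a contradiction. If $N=1$, then $\pi_1=1$ directly.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
(a) We may assume that $T$ is an integer. There are $Q=NQ_0$ games. Let $P_0$ be the law of the first $2T+2$ rounds in the null game. By Lemma~\ref{lem:hard}(b), some pair $(n^*,i)$ has the property that the number $W$ of these rounds spent in $\mathcal R_{n^*,i}$ satisfies
\[
\expec_0W\le(2T+2)/Q .
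\]
Let $P_1$ be the law in game $(n^*,i)$, and let $F=\{W\le T\}$. For small $c$ we have $Q\ge4$, so Markov's inequality gives $P_0(F)\ge1/2$. By Lemma~\ref{lem:hard}(c), $F$ implies $V>T$ in game $(n^*,i)$. Hence $P_1(F)\le p$, and the data processing inequality gives
\[
\mathrm{KL}(P_0\|P_1)\ge P_0(F)\log\frac1{P_1(F)}-\log2\ge\frac12\log\frac1{4p}\ge\frac16\log\frac1p .
\]
The two games differ only in one reward, only on $\mathcal R_{n^*,i}$, and by at most $3\delta$. By \eqref{eq:kl},
\[
\mathrm{KL}(P_0\|P_1)\le\frac{18\delta^2}{\sigma^2}\,\expec_0W\le\frac{36\,\delta^2(T+1)}{\sigma^2Q}.
\]
Thus $T+1\ge Q\sigma^2\log(1/p)/(216\,\delta^2)$. For small $c$, the right side is at least $2$ and $Q_0\ge1/(20\nu)$. This proves (a) after decreasing $c$.

(b) Use \eqref{eq:hard} with $\pi_1=1-\varphi((x_1-a_i)/\nu)$ and $\pi_n=0$ for $n>1$. In the null game take $\pi_1=1$. These $Q_0$ games belong to the class, by the proof of Lemma~\ref{lem:hard}(a). In game $i$, player $1$ misses unless $|x_1-a_i|<\nu$, and these sets are disjoint. The same argument applies with $V_1$ and $Q_0$ in place of $V$ and $Q$.
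\end{proof}

\subsection{Analysis of Tug-of-Peace}
Large stepsizes keep ToP from staying above its target, and small ones keep it from crossing a flat region.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:top}}]
Let $T=\lfloor10^{-6}\delta^{-3}/\log(1/\delta)\rfloor$. It suffices to show that the player misses in some round of $[T,2T]$ with probability at least $1/11$.

\emph{Case 1: $\eta(2T)\ge100\delta^2$.} Take $u(x)=x$, and let the noise consist of independent uniform signs. Condition on $\overline\lambda$. Define $Y(T)=1$ and
\[
Y(t+1)=(1-\eta(t))Y(t)+\eta(t)(\overline\lambda-M(t)).
\]
If there is no miss in $[T,2T]$, then no iterate in this interval is reset or projected to $0$. In that case $x(2T)\le Y(2T)$ by induction.

Put $\Phi=\prod_{t=T}^{2T-1}(1-\eta(t))\le e^{-100T\delta^2}$, which is at most $\delta$ for small $\delta$. Then
\[
Y(2T)=\overline\lambda+\Phi(1-\overline\lambda)+Z\le\lambda+2\delta+Z,
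\]
where $Z$ is a weighted sum of independent signs. Using $\eta^2\ge\frac\eta2(1-(1-\eta)^2)$ and telescoping, its variance satisfies
\[
v=\sum_{t=T}^{2T-1}\eta(t)^2\prod_{s=t+1}^{2T-1}(1-\eta(s))^2\ge50\delta^2(1-\Phi^2)\ge25\delta^2 .
\]
Since $\expec Z^4\le3v^2$, symmetry and the Paley--Zygmund inequality give $P(Z\le-\sqrt v/2)\ge3/32>1/11$. On this event $Y(2T)<\lambda$, so there is a miss.

\emph{Case 2: $\eta(2T)<100\delta^2$.} By regularity, $\eta(t)\le a/(t+1)$ for $t\le2T$, where $a=300T\delta^2$. Consider the two games
\[
u^{i}(x)=\omega(x)\big(\lambda-\delta+2\delta\varphi_i(x)\big),\qquad i=1,2,
\]
with observations $\pm1$. Here $\varphi_1$ and $\varphi_2$ are fixed smooth bumps with values in $[0,1]$ and maximum $1$, supported in $(0.4,0.5)$ and $(0.9,1)$ respectively. In game $i$, the player misses outside the support of $\varphi_i$.

Let $t_1=\lfloor\delta^{-2}/100\rfloor$, which is less than $T$ for small $\delta$. By \eqref{eq:kl}, the laws $P_1,P_2$ of the first $t_1$ rounds in the two games have relative entropy at most $8\delta^2t_1\le0.08$. By Pinsker's inequality, their total variation distance is at most $1/5$. Hence
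\begin{equation}\label{eq:wrong}
P_1(x(t_1)\ge0.7)\ge2/5\qquad\text{or}\qquad P_2(x(t_1)<0.7)\ge2/5 .
\end{equation}

We now bound the motion during $[t_1,2T]$ in either game. On $[0.2,1]$ we have $|\overline\lambda-u^i|\le2\delta$. The total drift accumulated there is thus at most $2\delta a\log(2T)\le0.01$. The martingale $\sum_{s=t_1}^t\eta(s)M(s)$ has variance at most $a^2/t_1$, which tends to $0$ with $\delta$. By Doob's inequality, it stays in $[-0.01,0.01]$ with probability $1-o(1)$. For small $\delta$, each step other than a reset has size at most $2a/t_1\le0.01$.

On this event, the iterate cannot traverse a subinterval of $[0.2,0.9]$ of length $0.2$ except by a reset. Indeed, a traversal contains consecutive iterates inside the subinterval with net displacement at least $0.18$, while drift and noise supply at most $0.03$.

In game 2, going from below $0.7$ to $(0.9,1)$ requires an upward traversal of $[0.7,0.9]$. In game 1, going from $[0.7,1]$ to $(0.4,0.5)$ requires either a downward traversal of $[0.5,0.7]$, or a reset followed by an upward traversal of $[0.2,0.4]$. By \eqref{eq:wrong}, in one of the two games the player misses in round $2T$ with probability at least $2/5-o(1)$.
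\end{proof}

\section{CONCLUSIONS}
We determined, up to logarithmic factors, the minimax time needed to reach QoS targets in smooth ToW games at a fixed noise level. For $N$ at most exponential in $\delta^{-1/\beta}$, it is $N\delta^{-2-1/\beta}$. Players who share a clock and a seed attain it without messages, and each of them misses its target about as rarely as it would alone. Tug-of-Peace with regular stepsizes does not attain this rate for any $\beta>1$.

Three questions remain. Our extrapolation relies on the common clock, and we do not know the optimal rate without one. We also do not know whether the seed can be removed from the settling-time bound in games that are not scalable. Finally, it would be useful to adapt to an unknown margin and smoothness without communication.

\end{document}
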